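# The Price of a Single Rollout: Trajectory Bellman Residual Minimization with an Inexact Prompt Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory Bellman Residual Minimization (TBRM) learns a KL-regularized policy in a deterministic environment from one off-policy rollout per prompt, provided the logits can represent the optimal $Q$-function. We ask how far this assumption can be relaxed. We keep the optimal policy exactly representable and allow only a prompt-dependent offset of size $\eta$, in reward units, in the first-token logits. The offset affects no decision, and a second rollout would cancel it.

With single rollouts from an unknown behavior policy on a large prompt set, the offset is amplified. Consider finite classes with bounded residuals, small $\eta$, weak regularization, horizon $H$ and concentrability $C\ge100$. The minimax sub-optimality is $\Theta(\eta\sqrt{HC/\log N})$ for sample sizes $N$ between a polynomial threshold and $e^{H/C}$, and we determine it up to $N=C^H$. Minimizing the largest residual attains this rate, by a new tail version of the change-of-trajectory-measure lemma. On token trees, with regularization strength $\beta$, the rate for large $N$ is $\Theta(\min\{x,x^2/\beta\})$ with $x=\eta/\log\log N$. For constant $C$ and long horizons, the amplification persists up to a logarithmic factor when the behavior policy is known but the dynamics are not.

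## 1 Introduction

Reinforcement learning (RL) for large language models commonly samples several responses to each prompt and compares their rewards. The comparison removes the difficulty of the prompt from the learning signal. Logged data often contain only one response per prompt, so no such comparison is available.

Yuan et al. (2025) showed that one response can be enough. Their algorithm, TBRM, reads the logits as $Q$-values and fits one Bellman residual per trajectory. It needs no importance ratios, and its sample complexity is polynomial under state-action coverage. The first-token logits take over the job of the second response: their log-sum-exp must equal the optimal value of the prompt.

This asks for more than a good policy. Shifting all first-token logits by a constant leaves the policy unchanged but breaks realizability. Yuan et al. remark that realizability may be weakened to hold approximately, and their analysis turns a shift of size $\eta$ into an error of order $\eta\sqrt{HC}$. Since the shift is irrelevant to every decision, one might expect a better algorithm to remove this term, or at least the factor $\sqrt{HC}$. We show that for long horizons and polynomial sample sizes, only a factor $\sqrt{\log N}$ can be saved.

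### 1.1 Our Results

All results concern deterministic dynamics, exact outcome rewards, finite classes and residuals bounded by one. The lower bounds use two candidate models and a prompt set that is large compared with $N$.

1. **Minimax rate.** Suppose the behavior policy is unknown, $C\ge100$, and $\eta,\beta$ are small. From a polynomial threshold up to $N=e^{H/C}$, the optimal error is $\Theta(\eta\sqrt{HC/\log N})$. Corollary 4 gives the exact conditions and the rate up to $N=C^H$. The lower bound holds with known dynamics and bounded state-action density ratios for all policies.

2. **Algorithm.** Replacing the mean squared residual by the largest residual attains this rate. The analysis turns a tail bound under the behavior policy into a bound on the mean under any covered policy (Lemma 1).

3. **Token trees.** When states are full prefixes and the behavior policy is unknown, the offset can be overcome, but at a doubly logarithmic rate (Theorem 5). Under the $\chi^2$ coverage of Yuan et al., the sample complexity is doubly exponential with one rollout per prompt and polynomial with two.

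4. **Importance ratios.** Suppose the behavior policy is known but the dynamics are not. For $C=16$, $H\gtrsim\log^2(NH)$ and small $\eta,\beta$, every learner has error $\Omega(\eta\sqrt H/\log(NH))$ (Theorem 6).

## 2 Preliminaries

This section fixes the model, states the relaxed realizability condition, and records what existing arguments give. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

### 2.1 KL-Regularized Reinforcement Learning

We consider finite layered MDPs with horizon $H$ and deterministic transitions. The initial state, or prompt, is $s_1\sim\rho$. The successor of $(s,a)$ is written $s'$, and action sets may depend on the state. A function of the trajectory $\tau$ is *additive* if it has the form $g(\tau)=\sum_h g(s_h,a_h)$. The reward $r$ is additive. Policies are Markov, $\pi(\tau)=\prod_h\pi(a_h\mid s_h)$, and $d_h^\pi$ is the law of $(s_h,a_h)$.

Given a full-support reference policy $\pi_{\rm ref}$ and $\beta>0$, the objective is $J_\beta(\pi)=\mathbb E_\pi[r(\tau)]-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$, where the divergence is between trajectory laws. Its maximizer satisfies
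$$
\pi^\star(\tau)=\pi_{\rm ref}(\tau)e^{r(\tau)/\beta-V^\star(s_1)},\qquad 
\mathrm{Sub}(\pi):=J_\beta(\pi^\star)-J_\beta(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^\star).
$$
Here $Q^\star(s,a)=r(s,a)/\beta+\log\pi_{\rm ref}(a\mid s)+V^\star(s')$ and $V^\star(s)=\log\sum_ae^{Q^\star(s,a)}$, with $V^\star=0$ after step $H$.

### 2.2 Logits with an Inexact Prompt Value

A model $\theta\in\Theta$ has logits $Q_\theta$, value $V_\theta(s)=\log\sum_ae^{Q_\theta(s,a)}$ and policy $\pi_\theta=e^{Q_\theta-V_\theta}$. Its trajectory Bellman residual, in reward units, is the additive function
$$
g_\theta(\tau)=\beta V_\theta(s_1)+\beta\log\frac{\pi_\theta(\tau)}{\pi_{\rm ref}(\tau)}-r(\tau)
=\beta(V_\theta-V^\star)(s_1)+\beta\log\frac{\pi_\theta(\tau)}{\pi^\star(\tau)}. \tag{1}
$$
The second form gives
$$
\mathrm{Sub}(\pi_\theta)\le\beta\,\mathrm{KL}(\pi_\theta\|\pi^\star)+\beta\,\mathrm{KL}(\pi^\star\|\pi_\theta)=\mathbb E_{\pi_\theta}g_\theta-\mathbb E_{\pi^\star}g_\theta. \tag{2}
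$$
The data are $N$ independent pairs $(\tau_i,r(\tau_i))$ drawn from a behavior policy $\mu$. TBRM minimizes $\sum_ig_\theta(\tau_i)^2$.

**Assumption 1 (Realizability up to a prompt offset).** There are $\theta^\star\in\Theta$ and a function $u$ with $|u|\le\eta\le1$ such that $Q^\star(s_1,a)=Q_{\theta^\star}(s_1,a)+u(s_1)/\beta$, and $Q^\star=Q_{\theta^\star}$ on all later layers.

Thus $\pi_{\theta^\star}=\pi^\star$ and $g_{\theta^\star}(\tau)=-u(s_1)$. Yuan et al. assume $\eta=0$, while we take $\eta>0$.

**Assumption 2 (Boundedness and coverage).** The class $\Theta$ is finite. For all $\theta$ and $h$, we have $|g_\theta|\le1$ and $1+\chi^2(d_h^{\pi_\theta}\|d_h^\mu)\le C$.

This is their concentrability coefficient, and it is implied by $d_h^{\pi_\theta}\le Cd_h^\mu$. The bound of one is a normalization, since $r,\beta,\eta$ can be rescaled together.

Unless stated otherwise, a learner knows everything except $r$ and $\mu$, and it may output any policy.

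### 2.3 Baseline Guarantees

The change-of-trajectory-measure lemma of Yuan et al. states that, for additive $g$ and Markov $\pi,\mu$,
$$
(\mathbb E_\pi g)^2\le\Big(1+\sum_h\chi^2(d_h^\pi\|d_h^\mu)\Big)\mathbb E_\mu g^2. \tag{3}
$$
Let $p=\log(|\Theta|/\delta)/N$. The next two consequences each hold with probability $1-\delta$, and we do not claim them as new.

**One rollout.** The TBRM solution has empirical mean squared residual at most $\eta^2$. A Chernoff bound gives $\mathbb E_\mu g_{\hat\theta}^2\le2\eta^2+8p$. By (2) and (3),
$$
\mathrm{Sub}(\pi_{\hat\theta})\lesssim\eta\sqrt{HC}+\sqrt{HCp}. \tag{4}
$$

**Two rollouts.** Given a second independent rollout $\tau_i'$ from each prompt, minimize $\sum_i(g_\theta(\tau_i)-g_\theta(\tau_i'))^2$. The minimum is zero, so $\mathbb P(g_{\hat\theta}(\tau)\ne g_{\hat\theta}(\tau'))\le p$. Applying (3) to $g_{\hat\theta}-\mathbb E_\mu[g_{\hat\theta}\mid s_1]$ gives
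$$
\mathrm{Sub}(\pi_{\hat\theta})\lesssim\sqrt{HCp}, \tag{5}
$$
with no dependence on $\eta$. Cao et al. (2026) prove a bound of this form for grouped rollouts.

## 3 The Price of a Single Rollout

In this section, we determine how much of the gap between (4) and (5) is unavoidable. Define
$$
\Psi(L)=\frac HL\log\Big(1+\sqrt{C\min\{1,L/H\}}\Big),\qquad \omega_\beta(x)=\min\{x,\,x^2/\beta\}.
$$
We always have $\Psi(L)\le\sqrt{HC/L}$, and the two sides are of the same order when $L\le H/C$.

### 3.1 The Minimax Rate

**Change of trajectory measure.** Inequality (3) uses only the second moment of the residual. We can also ensure that the residual rarely exceeds $\eta$. The next lemma shows what this gains.

**Lemma 1 (Tail change of trajectory measure).** In a deterministic MDP, let $\pi,\mu$ be Markov policies with $1+\chi^2(d_h^\pi\|d_h^\mu)\le C$ for all $h$. Let $g$ be additive, with $|g|\le1$ and $\mathbb P_\mu(|g|>\eta)\le p$ for some $\eta\le1$. Then, for every $L\ge1$,
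$$
|\mathbb E_\pi g|\le15\,\eta\max\{1,\Psi(L)\}+60H\sqrt{Cpe^L}.
$$

The proof, in Appendix B, moves a fraction $t$ of the way from $\mu$ to $\pi$ in occupancy space. The mean of $g$ changes linearly in $t$, while the trajectory KL divergence is at most $Ht\log(1+tC)$. A stopping-time argument shows that each further increase of order $\eta$ in the mean costs about $L$ in divergence.

**Theorem 2 (Upper bound).** Let Assumptions 1 and 2 hold, and let
$$
\hat\theta\in\arg\min_{\theta\in\Theta}\ \max_{i\le N}|g_\theta(\tau_i)|.
$$
If $p=\log(|\Theta|/\delta)/N\le e^{-2}$, then with probability at least $1-\delta$,
$$
\mathrm{Sub}(\pi_{\hat\theta})\le30\,\eta\max\Big\{1,\Psi\big(\tfrac12\log\tfrac1p\big)\Big\}+120H\sqrt C\,p^{1/4}.
$$

Like TBRM, this estimator uses none of $\mu$, $\eta$, $C$ or the dynamics.

**Theorem 3 (Lower bound).** Let $H\ge1$, $C\ge100$, $N\ge24$, $\beta>0$ and $\eta(1+\Psi(\log N))\le1$. There is a family of instances satisfying Assumptions 1 and 2, with $|\Theta|=2$, four actions and common known dynamics, such that every learner has
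$$
\mathbb E\,\mathrm{Sub}(\hat\pi)\gtrsim\omega_\beta\big(\eta\,\Psi(\log N)\big)
$$
on some instance. Every instance satisfies $|r(\tau)|\le1$ and $d_h^\pi\le Cd_h^\mu$ for all policies $\pi$.

Let $\mathfrak R_N$ be the minimax expected sub-optimality under Assumptions 1 and 2, in the worst case over state spaces, dynamics, reference policies and classes of size at most $M$.

**Corollary 4.** Write $\Psi=\Psi(\log N)$. Suppose that $C\ge100$, $M\ge2$, $\eta(1+\Psi)\le1$, $\beta\le\eta\Psi$, and
$$
\max\big\{\log^2(MN),\,(H\sqrt C/\eta)^8\big\}\le N\le C^H.
$$
Then $\mathfrak R_N\asymp\eta\Psi$. If also $N\le e^{H/C}$, then
$$
\boxed{\ \mathfrak R_N\asymp\eta\sqrt{HC/\log N}.\ }
$$

In the last regime, (4) shows that least-squares TBRM is within a factor $\sqrt{\log N}$ of the best possible learner.

Theorem 3 also gives an exponential separation. Fix $C\ge100$ and let $\beta\le\eta\le1/(1+\sqrt{HC})$. Reaching error $O(\eta)$ then takes $e^{\Omega(H)}$ single rollouts. By (5), $O(H/\eta^2)$ pairs of rollouts reach it with high constant probability on the same instances.

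### 3.2 Token Trees

Call an MDP a *tree* if each state is reached by exactly one prefix, as in single-turn generation. The last state-action pair then determines the trajectory. Assumption 2 and Cauchy–Schwarz therefore give, for every event $A$,
$$
\mathbb P_{\pi_\theta}(A)^2\le C\,\mathbb P_\mu(A). \tag{6}
$$
The horizon no longer amplifies the offset, but going below $\eta$ remains extremely expensive.

**Theorem 5.** Let $H\ge1$, $\beta>0$ and $\eta\le1/2$.

(a) For $N\ge24$, there is a family of binary tree instances satisfying Assumptions 1 and 2 with $|\Theta|=2$ and $C=18$, such that every learner has, on some instance,
$$
\mathbb E\,\mathrm{Sub}(\hat\pi)\gtrsim\omega_\beta(\eta/\log\log N).
$$

(b) Suppose $N$ exceeds an absolute constant, $\log C\le\sqrt{\log N}$ and $\log|\Theta|\le N^{1/4}$. There is a learner that achieves, on every tree instance satisfying Assumptions 1 and 2,
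$$
\mathbb E\,\mathrm{Sub}(\hat\pi)\lesssim\omega_\beta(\eta/\log\log N)+(1+\beta)e^{-\sqrt{\log N}}.
$$

The bounds match as $N\to\infty$ with the other parameters fixed. For $\beta\le\varepsilon\ll\eta$, part (a) says that accuracy $\varepsilon$ requires $\exp(\exp(\Omega(\eta/\varepsilon)))$ samples.

### 3.3 Known Behavior Policies

A natural remedy is to log the behavior probabilities and use importance ratios. In an unknown environment, this saves at most a logarithmic factor at constant coverage.

**Theorem 6.** There is an absolute constant $c_1$ with the following property. Let $N\ge24$, $H\ge c_1\log^2(NH)$, $\beta>0$ and $\eta(1+\sqrt H)\le1$. There is a family of instances satisfying Assumptions 1 and 2 with $|\Theta|=2$ and $C=16$, with a common known $\mu$ and unknown deterministic dynamics, such that every learner has, on some instance,
$$
\mathbb E\,\mathrm{Sub}(\hat\pi)\gtrsim\omega_\beta\big(\eta\sqrt H/\log(NH)\big).
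$$

**Scope of the lower bounds.** One of $\mu$ and the dynamics must be unknown. A learner who knows both can generate a second rollout $\tau'$ and does not need its reward. To see this, put
$$
F_\theta=\beta\log\frac{\pi_\theta(\tau)}{\pi_{\rm ref}(\tau)}-\beta\log\frac{\pi_\theta(\tau')}{\pi_{\rm ref}(\tau')}.
$$
By exchangeability, $\mathbb E[F_\theta^2-4F_\theta\, r(\tau)]$ equals $\mathbb E(g_\theta(\tau)-g_\theta(\tau'))^2$ up to a constant independent of $\theta$. This is the partialling-out idea of Robinson (1988). Our lower bounds therefore concern logged data, as does the theorem of Yuan et al. They do not apply to on-policy training. The hard instances also use non-binary rewards.

## 4 Related Works

**Outcome supervision.** Jia et al. (2025) introduced change of trajectory measure, and Yuan et al. (2025) proved the form (3). Both work with second moments. Ren and Xie (2026) give sharp horizon dependence for noisy outcome labels. Their lower bound comes from label noise and decays as $N^{-1/2}$, whereas our labels are exact. The TBRM loss is closely related to trajectory balance (Malkin et al., 2022) and to the single-trajectory loss of Richemond et al. (2024).

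**Baselines and pairwise losses.** The closest work is Cao et al. (2026). Within a template of off-policy policy-gradient updates, they show that stationarity of $\pi^\star$ requires either trajectory importance weights or a baseline equal to the optimal soft value. We quantify the cost of missing that value, for arbitrary learners. Lee et al. (2026) compare pointwise and pairwise losses for reward learning and prove an agnostic lower bound. In our instances the optimal policy belongs to the class.

**Misspecification amplification.** Amortila et al. (2024) show that under bounded density ratios, sup-norm misspecification in regression need not be amplified, even with polynomially many samples. Theorem 3 shows that this fails for regression on outcomes when the ratios are bounded at the state-action level. A trade-off of a similar form, with dimension in place of $HC$, is known for misspecified linear bandits (Lattimore et al., 2020).

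**Sources of the techniques.** The offsets are incidental parameters in the sense of Neyman and Scott (1948). Hiding a link between propensities and outcomes in a large covariate space goes back to Robins and Ritov (1997). Testing extreme outcomes to overcome hidden bias has precedents in sensitivity analysis (Howard and Pimentel, 2021). Our stopping-time argument is in the style of John and Nirenberg (1961). The keep-or-shuffle device behind Theorem 6 adapts a construction of Jia et al. (2024).

## 5 Conclusion

The single-rollout guarantee of TBRM depends on one number per prompt that has no effect on the policy. For long horizons, weak regularization and an unknown behavior policy, an error $\eta$ in that number costs $\eta\sqrt{HC/\log N}$ under the conditions of Corollary 4. On token trees, its cost decays only doubly logarithmically. In both settings, a second rollout per prompt removes it.

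# Appendix

## A Technical Tools

A *type* is a one-prompt problem, consisting of dynamics, a reward and a behavior policy. All types in a construction share their state labels and reference policy.

**Lemma 7 (Many-prompt reduction).** For $\theta=\pm1$, let $\Pi_\theta$ be a finitely supported law on types. Suppose that:

(i) the laws of $(\tau,r(\tau))$, for one rollout from a type drawn from $\Pi_{+1}$ or $\Pi_{-1}$, are within total variation distance $1/(4N)$;

(ii) every one-prompt policy $\pi$ satisfies $\sum_\theta\mathbb E_{\Pi_\theta}\mathrm{Sub}(\pi)\ge2\Delta$.

Draw $\theta$ uniformly, and give $n$ equally likely prompts independent types from $\Pi_\theta$, on disjoint copies of the state space. Then every learner has average sub-optimality at least $\frac34\Delta-o(1)$ as $n\to\infty$, uniformly over learners. The same holds after conditioning the instance on an event of probability $1-o(1)$.

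*Proof.* The sampled prompts are distinct with probability at least $1-N^2/n$. Condition on any such sequence of prompts. By (i), the two laws $P_\pm$ of the dataset are within total variation distance $1/4$.

Given $\theta$, the type of an unsampled prompt is independent of the data. By (ii), the average sub-optimality on each such prompt is at least
$$
\tfrac12\cdot2\Delta\int\min\{dP_+,dP_-\}\ge\tfrac34\Delta.
$$
These prompts have total mass $1-N/n$.

For the last claim, sub-optimality is at most $\beta\max\log(1/\pi^\star(\tau))$. The maximum runs over finitely many types and trajectories and does not depend on $n$. ∎

**Lemma 8 (Separation).** Let $S$ have a symmetric law under a distribution $\nu_0$ on a finite set. Let $\nu_\pm=\nu_0e^{\pm\gamma S/\beta}/Z$ be the tilted distributions, with $\gamma>0$. If $\nu_0(|S|=m)\ge1/2$, then every distribution $\nu$ satisfies
$$
\beta\,\mathrm{KL}(\nu\|\nu_+)+\beta\,\mathrm{KL}(\nu\|\nu_-)\gtrsim\omega_\beta(\gamma m).
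$$

*Proof.* By Jensen's inequality, the left side is at least $-2\beta\log\sum\sqrt{\nu_+\nu_-}=2\beta\log Z$. By symmetry,
$$
Z=\mathbb E_{\nu_0}\cosh(\gamma S/\beta)\ge\tfrac12+\tfrac12\cosh(\gamma m/\beta)=\cosh^2\big(\gamma m/(2\beta)\big).
$$
Finally, $\log\cosh t\ge\min\{t,t^2\}/3$ for $t\ge0$. ∎

The next lemma is the core of Theorems 3 and 6. It correlates the offset with a tilt of the behavior policy so that the sign of the reward almost disappears from the data.

Let $X$ be a $\{-1,0,1\}$-valued function of the action. Assume its law under $\mu_0$ is symmetric, with $\mu_0(X\ne0)=q$. Put
$$
\Phi(\lambda)=1+q(\cosh\lambda-1),\qquad \mu_\lambda(a)=\mu_0(a)e^{\lambda X(a)}/\Phi(\lambda).
$$

**Lemma 9 (Hiding the sign).** Let $L,\Lambda>0$ satisfy $mq(\cosh\Lambda-1)\le L$, and put $K=8L/\Lambda$. There is a symmetric law $P$ on the integers in $[-K,K]$ with the following property. For $\theta=\pm1$, draw $k\sim P$ and then draw $a_1,\dots,a_m$ independently from $\mu_{-\theta\Lambda k/K}$. Set $S=\sum_iX(a_i)$ and $y=k+\theta S$. The two laws of $(a_{1:m},y)$ are within total variation distance $6e^{-2L}$.

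*Proof.* Let $\alpha=\Lambda/(2K)$, so that $\alpha K^2=4L$. Take $P(k)=e^{-\alpha k^2}\Phi(2\alpha k)^m/W$, where $W$ normalizes. Since $k^2+2\theta kS=y^2-S^2$, the probability of $(a_{1:m},y)$ under $\theta$ is
$$
W^{-1}\mu_0^{\otimes m}(a_{1:m})\,e^{-\alpha(y^2-S^2)}\,\mathbf 1\{|y-\theta S|\le K\}.
$$
Only the indicator depends on $\theta$. The distance therefore equals $\mathbb P_{+1}(|k+2S|>K)$, which is $2\,\mathbb P_{+1}(k+2S>K)$ by symmetry.

For $|k|\le K$,
$$
e^{-\alpha k(k+2S)}\mathbf 1\{k+2S>K\}\le e^{-\alpha k(k+2S)+\alpha(K+k)(k+2S-K)}=e^{\Lambda S-4L}.
$$
The right side has $\mu_0^{\otimes m}$-mean $\Phi(\Lambda)^me^{-4L}\le e^{-3L}$.

Let $n_K$ count the integers in $[-K,K]$. The distance is then at most $2n_Ke^{-3L}/W$. Since $\Phi\ge1$, we have $W\ge n_{K/2}\,e^{-L}$. The claim follows from $n_K\le3n_{K/2}$. ∎

## B Change of Trajectory Measure from a Tail Bound

*Proof of Lemma 1.* We consider only states and actions that $\mu$ reaches, since $\pi$ reaches no others. It suffices to bound $\mathbb E_\pi g$ from above, because the same argument applies to $-g$.

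**Recentering.** For a state $s$, let $G_s$ be the sum of $g$ over a continuation drawn from $\mu$ at $s$. Among prefixes of positive $\mu$-probability ending at $s$, choose one whose sum $\phi(s)$ minimizes
$$
e(s):=\mathbb P\big(|\phi(s)+G_s|>\eta\big).
$$
On prompts, $\phi=0$. Set $\phi=e=0$ at the terminal state. By the Markov property, $\mathbb E_\mu e(s_h)\le p$ for each $h$.

Define $D(s,a)=\phi(s)+g(s,a)-\phi(s')$. The sum of $D$ over a trajectory is $g(\tau)$, and its sum from $s$ onward is $\phi(s)+G_s$.

We also have $|D|\le2$. Before the last layer, $D$ is the difference between the sums of two prefixes ending at $s'$. Appending a common suffix makes it a difference of two values of $g$. In the last layer, $D$ is itself a value of $g$.

**Bad pairs are rare.** Let $q=e^{-L}/4$. Call $(s,a)$ *good* if $e(s)\le q$, $e(s')\le q$ and $|D(s,a)|\le2\eta$. Call it *bad* otherwise.

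In each layer, each of the first two conditions fails with $\mu$-probability at most $p/q$. Suppose instead that $e(s')\le q$ and $|D(s,a)|>2\eta$. Then $|\phi(s)+G_s|>\eta$ with probability at least $1/2$ given $(s,a)$. Such pairs therefore have mass at most $2\,\mathbb E_\mu e(s_h)\le2p$.

Hence the bad pairs of each layer have $\mu$-mass at most $\bar p:=3p/q=12pe^L$. Let $n_{\rm bad}$ count the bad pairs on a trajectory. Using Cauchy–Schwarz for the second bound,
$$
\mathbb E_\mu n_{\rm bad}\le H\bar p,\qquad \mathbb E_\pi n_{\rm bad}\le H\sqrt{C\bar p}. \tag{7}
$$

**Each increase costs divergence.** Cut the trajectory into consecutive blocks, as follows.

- A block ends in failure as soon as it contains a bad pair.
- It ends in success as soon as all its pairs are good and its $D$-sum exceeds $2\eta$.
- An unfinished last block is a failure.

Let $n_+$ count the successes. There are at most $n_{\rm bad}+1$ failures. A successful block has sum at most $4\eta$. A block ending in a bad pair has sum at most $2\eta+2\le4$, and an unfinished block has sum at most $2\eta$. Thus
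$$
g(\tau)\le4\eta\,n_++4n_{\rm bad}+2\eta. \tag{8}
$$

Under $\mu$, a block starting at $s$ succeeds with probability at most $2q$, given the past. If $e(s)>q$, it cannot succeed. Otherwise, a success ends at a state with $e\le q\le1/2$. It is therefore followed by the event $\phi(s)+G_s>\eta$ with conditional probability at least $1/2$, and that event has probability at most $q$.

Assign the factor $e^L=1/(4q)$ to each success and $1/2$ to each failure. Each factor has conditional mean at most one, so
$$
\mathbb E_\mu\exp(Ln_+-n_{\rm bad}-1)\le1.
$$
The Donsker–Varadhan inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^F$ now gives $L\,\mathbb E_\nu n_+\le\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu n_{\rm bad}+1$ for every trajectory law $\nu\ll\mu$. Together with (8), $L\ge1$ and $\eta\le1$, this yields
$$
\mathbb E_\nu g\le\frac{4\eta}L\mathrm{KL}(\nu\|\mu)+6\eta+8\,\mathbb E_\nu n_{\rm bad}. \tag{9}
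$$

**Interpolating occupancies.** For $t\in(0,1]$, put $d_h=(1-t)d_h^\mu+td_h^\pi$. Let $\nu$ be the Markov policy with $\nu(a\mid s)\propto d_h(s,a)$. The flow equations are linear, so $d_h^\nu=d_h$ by induction on $h$.

Write $w=d_h^\pi/d_h^\mu$, so that $\mathbb E_\mu w=1$ and $\mathbb E_\pi w\le C$. By Jensen's inequality,
$$
\mathrm{KL}(d_h\|d_h^\mu)=(1-t)\mathbb E_\mu\log(1-t+tw)+t\,\mathbb E_\pi\log(1-t+tw)\le t\log(1+tC).
$$
Both policies are Markov, so the chain rule gives
$$
\mathrm{KL}(\nu\|\mu)\le\sum_h\mathrm{KL}(d_h\|d_h^\mu)\le Ht\log(1+tC).
$$

The functions $g$ and $n_{\rm bad}$ are additive. Their $\nu$-means are therefore the corresponding mixtures of their means under $\mu$ and $\pi$. Substituting into (9), and using (7) and $\mathbb E_\mu g\ge-\eta-p$, we obtain
$$
\mathbb E_\pi g\le\frac{4\eta H}L\log(1+tC)+\frac{7\eta}t+\frac{9H\bar p}t+8H\sqrt{C\bar p}. \tag{10}
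$$

**Choosing $t$.** Take $t=1/\max\{1,\Psi(L)\}$ and let $v=\sqrt{C\min\{1,L/H\}}$. If $L\ge H$, then $tC\le v^2$. If $L<H$, then $tC\le v^2/\log(1+v)\le v(1+v)$. In both cases $\log(1+tC)\le2\log(1+v)$. The first two terms of (10) thus total at most $15\eta\max\{1,\Psi(L)\}$.

If $H\bar p>1$, the lemma follows from $|g|\le1$. Otherwise, $1/t\le\sqrt{HC}$ gives $H\bar p/t\le H\sqrt{C\bar p}$. The last two terms then total at most $17H\sqrt{C\bar p}\le60H\sqrt{Cpe^L}$. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 2

All sample residuals of $\theta^\star$ lie in $[-\eta,\eta]$, so the same is true of $\hat\theta$. A fixed $\theta$ with $\mathbb P_\mu(|g_\theta|>\eta)>p$ has this property with probability at most $e^{-Np}=\delta/|\Theta|$. Hence $\mathbb P_\mu(|g_{\hat\theta}|>\eta)\le p$ with probability at least $1-\delta$.

Apply Lemma 1 with $L=\frac12\log(1/p)$ to $\pi_{\hat\theta}$ and to $\pi^\star=\pi_{\theta^\star}$. The result follows from (2). ∎

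### C.2 Proof of Corollary 4

Theorem 3 gives the lower bound. For the upper bound, take $\delta=1/N$ in Theorem 2. Then $N^{-1}\le p\le N^{-1/2}$. Since $L\Psi(L)$ is nondecreasing, $\Psi(\frac12\log\frac1p)\le4\Psi$. Also $H\sqrt Cp^{1/4}\le\eta$. By (2), the failure event contributes at most $2/N\le\eta$.

It remains to check that $\Psi\ge1/2$. If $\log N\ge H$, this follows from $N\le C^H$. If $\log N<H$, concavity gives $\Psi\ge\sqrt{H/\log N}\,\log(1+\sqrt C)$. ∎

### C.3 Proof of Theorem 5(b)

Let $J$ be the largest integer with $10\cdot4^J\le\sqrt{\log N}$, and set
$$
\kappa=e^{-\sqrt{\log N}},\qquad \varepsilon=\max\{5\eta/J,\,4\beta\kappa\},\qquad m_i=\kappa^{5\cdot2^i-4}\quad(0\le i\le2J).
$$
For large $N$, we have $J\asymp\log\log N$ and $\kappa\le1/8$. Moreover, $C\le1/\kappa$, $m_0=\kappa$, $m_{i+1}=\kappa^4m_i^2$ and $m_i\ge N^{-1/2}$.

**The learner.** For each ordered pair $(\theta,\theta')$, let $\xi(\tau)=\beta\log(\pi_{\theta'}(\tau)/\pi_\theta(\tau))$. Let $\mathcal X$ be the set of prompts from which $\pi_{\theta'}$ produces $\xi>\varepsilon$ with probability at least $\kappa$. Define the events
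$$
\begin{aligned}
A_0&=\{s_1\in\mathcal X\},\\
A_{2j}&=A_0\cap\{g_\theta\ge-\eta+j\varepsilon/2\} &&(1\le j\le J),\\
A_{2j+1}&=A_0\cap\{g_\theta+\xi\ge-\eta+j\varepsilon/2+\varepsilon\} &&(0\le j<J).
\end{aligned}
$$
Call $A_i$ *seen* if its empirical frequency is at least $m_i$.

Whenever $A_i$ is seen and $A_{i+1}$ is not, discard $\theta$ if $i$ is even and discard $\theta'$ if $i$ is odd. Also discard every model with a sample residual outside $[-\eta,\eta]$. Output the policy of any survivor, or of any model if none survives.

**Concentration.** By Chernoff bounds, the following holds for all pairs and all $i$, except with probability $|\Theta|^2(2J+1)e^{-\sqrt N/6}\le\kappa$:

- If $\mathbb P_\mu(A_i)\ge2m_i$, then $A_i$ is seen.
- If $\mathbb P_\mu(A_i)\le m_i/2$, then $A_i$ is not seen.

We work on this event. By (2), its complement contributes at most $2\kappa$ to the expected sub-optimality.

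**The true model survives.** Suppose $i=2j$ and $\theta=\theta^\star$. Then $g_\theta$ depends only on the prompt and is at least $-\eta$. So $A_i$ is determined by the prompt, and $g_\theta\ge-\eta+j\varepsilon/2$ on it. From each of its prompts, $\pi_{\theta'}$ lands in $A_{i+1}$ with probability at least $\kappa$.

Suppose $i$ is odd and $\theta'=\theta^\star$. By (1), $g_\theta+\xi$ depends only on the prompt, so $A_i$ is again determined by the prompt. We have $\mathbb E_{\pi_\theta}[e^{\xi/\beta}\mid s_1]=1$, so Markov's inequality gives
$$
\mathbb P_{\pi_\theta}(\xi\le\varepsilon/2\mid s_1)\ge1-e^{-2\kappa}\ge\kappa.
$$
Thus $\pi_\theta$ lands in $A_{i+1}$ with probability at least $\kappa$ from each prompt of $A_i$.

In both cases, (6) gives $\mathbb P_\mu(A_{i+1})\ge\kappa^3\,\mathbb P_\mu(A_i)^2$. If $A_i$ is seen, this is at least $\kappa^3m_i^2/4\ge2m_{i+1}$, so $A_{i+1}$ is seen too. Hence $\theta^\star$ is never discarded.

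**Survivors are close.** Suppose $\theta$ and $\theta'$ both survive. Then $A_{2J}$ is not seen, because $-\eta+J\varepsilon/2>\eta$. By backward induction, $A_0$ is not seen either. Therefore $\rho(\mathcal X)<2\kappa$ and $\mathbb P_{\pi_{\theta'}}(\xi>\varepsilon)\le3\kappa$.

Apply this to the output and $\theta^\star$, in both orders. With $T=\log(\hat\pi(\tau)/\pi^\star(\tau))$,
$$
\mathbb P_{\hat\pi}(\beta T>\varepsilon)\le3\kappa,\qquad \mathbb P_{\pi^\star}(\beta T<-\varepsilon)\le3\kappa.
$$
On each prompt, $\beta T$ has range at most $2$ by (1), and it is neither everywhere positive nor everywhere negative. So $|\beta T|\le2$, and
$$
\mathrm{Sub}(\hat\pi)=\beta\,\mathbb E_{\hat\pi}T\le\varepsilon+6\kappa.
$$

If $\varepsilon\le\beta$, use instead $\mathrm{Sub}(\hat\pi)=\beta\,\mathbb E_{\hat\pi}[T+e^{-T}-1]$. The integrand is at most $T^2$ when $|T|\le\varepsilon/\beta$. It is at most $T$ above that interval and at most $e^{-T}$ below it. This gives
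$$
\mathrm{Sub}(\hat\pi)\le\varepsilon^2/\beta+6\kappa+3\beta\kappa.
$$
The claim follows from $\omega_\beta(\varepsilon)\le\omega_\beta(5\eta/J)+4\beta\kappa$. ∎

## D Hard Instances for Single-Rollout Learners

In each construction, $\Theta=\{\pm1\}$. The reward is a function $r_\theta$ plus an offset $u$ paid at the first step. The logits $Q_\theta$ are the optimal $Q$-function for $r_\theta$ alone. Assumption 1 then holds whenever $|u|\le\eta$, and the residuals are
$$
g_{\theta'}(\tau)=r_{\theta'}(\tau)-r_\theta(\tau)-u. \tag{11}
$$

### D.1 Proof of Theorem 3

**Parameters.** Set
$$
L=\log N,\qquad v=\sqrt{C\min\{1,L/H\}},\qquad \Lambda=\tfrac14\log(1+v),\qquad q=8e^{3\Lambda}/C.
$$
For $C\ge100$, we have $e^{3\Lambda}\le(1+\sqrt C)^{3/4}\le C/16$, so $q\le1/2$. Also,
$$
Hq(\cosh\Lambda-1)=\frac HC\big(2e^\Lambda(e^\Lambda-1)\big)^2\le\frac HC(e^{4\Lambda}-1)^2=\frac{Hv^2}C\le L.
$$
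So Lemma 9 applies with $m=H$. Put $K=8L/\Lambda$ and $\gamma=\eta/K$, which gives $\gamma H=\eta\Psi(L)/32$.

**Construction.** An action is a pair $(z,b)\in\{\pm1\}\times\{0,1\}$, and $X(z,b)=zb$. A state records the prompt, the step and the previous sign $z$. Let $r_\theta(s,a)=\theta\gamma X(a)$.

The reference policy picks the first sign uniformly and afterwards repeats the previous sign with probability $1-1/(4H)$. Independently, it picks $b=1$ with probability $1-1/(4H)$ at each step.

Under $\mu_0$, the sign is uniform and $b$ is an independent Bernoulli$(q)$ bit. A type from $\Pi_\theta$ is obtained by drawing $k\sim P$. Its offset is $u=\gamma k$, and its behavior policy plays $\mu_{-\theta\Lambda k/K}$ at every state.

**Assumptions.** We have $|u|\le\eta$. By (11), residuals and outcomes are bounded by $\eta+2\gamma H\le1$.

For $|\lambda|\le\Lambda$, we have $\Phi(\lambda)\le e^\Lambda$. Under $\mu_\lambda$, each action therefore has probability at least $qe^{-2\Lambda}/2$, and each sign has probability at least $e^{-\Lambda}/4$. Given the prompt, every state-action pair has probability at least $qe^{-3\Lambda}/8=1/C$. Hence $d_h^\pi\le Cd_h^\mu$ for every $\pi$.

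**Conclusion.** The outcome is $\gamma(k+\theta S)$. By Lemma 9, the two one-rollout laws are within distance $6/N^2\le1/(4N)$.

Under $\pi_{\rm ref}$, the sum $S$ is symmetric and $\mathbb P(|S|=H)\ge(1-1/(4H))^{2H}\ge1/2$. The optimal trajectory law is proportional to $\pi_{\rm ref}\,e^{\theta\gamma S/\beta}$, whatever the value of $k$. Lemma 8 thus gives condition (ii) of Lemma 7 with $\Delta\gtrsim\omega_\beta(\eta\Psi(L))$. Taking $n$ large in Lemma 7 completes the proof. ∎

### D.2 Proof of Theorem 5(a)

**Construction.** Only the first action $a\in\{\pm1\}$ matters. The reference policy is uniform everywhere. After the first step, rewards vanish and $\mu$ is uniform. The policies $\pi_{\pm1}$ are then uniform there too, so all layers have the same $\chi^2$ divergence.

Set
$$
K=\lceil\log_{3/2}\log_4(8N)\rceil,\qquad \gamma=\eta/(2K),\qquad w_j=4^{1-(3/2)^j}.
$$
For odd $y$, write $w(y)=w_{(|y|-1)/2}$. Under $\theta$, define the law of the type $k\in\{-K,\dots,K\}$ and its behavior policy through the joint law
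$$
\mathbb P_\theta(k,a)=w(2k+\theta a)/W.
$$
The normalizer $W\ge4$ does not depend on $\theta$. Let $r_\theta=\theta\gamma a$ and $u=2\gamma k$. Then $|u|\le\eta$, and (11) is bounded by $2\eta\le1$.

**Indistinguishability.** The outcome is $\gamma y$ with $y=2k+\theta a$. The pair $(a,y)$ has probability $W^{-1}w(y)\mathbf 1\{|y-\theta a|\le2K\}$. The two laws differ only where $|y|=2K+1$. Their distance is $2w_K/W\le1/(4N)$.

**Coverage.** On a prompt of type $k$, any first-step policy has $1+\chi^2\le1/\min_a\mu(a\mid k)$. The mean of this bound over $k$ is
$$
\frac1W\Big(4+2\sum_{j=1}^K\frac{(w_{j-1}+w_j)^2}{w_j}\Big)\le\frac14\Big(4+32\sum_{j\ge1}2^{-(3/2)^{j-1}}\Big)\le17.
$$
Here we used $w_{j-1}^2/w_j=4\cdot2^{-(3/2)^{j-1}}$ and $(3/2)^i\ge1+i/2$.

For an instance with $n$ prompts, $1+\chi^2$ is the average of its per-prompt values. By the law of large numbers, Assumption 2 holds with $C=18$ with probability $1-o(1)$.

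**Conclusion.** Lemma 8 with $m=1$ gives $\Delta\gtrsim\omega_\beta(\gamma)$, and $K\lesssim\log\log N$. Apply Lemma 7, conditioned on the coverage event. ∎

### D.3 Proof of Theorem 6

We move the tilt of Lemma 9 from the behavior policy into the dynamics. Set
$$
L=\log(2N),\quad \ell=\lceil\log_2(16NH)\rceil,\quad m=\Big\lfloor\frac H{\ell+2}\Big\rfloor,\quad \Lambda=\sqrt{L/m},\quad K=\frac{8L}\Lambda,\quad\gamma=\frac\eta K.
$$
For large $c_1$, we have $\Lambda\le1/2$, and hence $m(\cosh\Lambda-1)\le L$. So Lemma 9 applies to uniform signs, with $q=1$. Also,
$$
\gamma m=\frac\eta8\sqrt{m/L}\gtrsim\frac{\eta\sqrt H}{\log(NH)}.
$$

**Rounds.** An episode consists of $m$ rounds, followed by padding steps with one action and no reward. The state stores the prompt, the step, the last chosen sign and a register. The register holds one of the four maps $\psi:\{\pm1\}\to\{\pm1\}$. Each round starts with $\psi=\mathrm{id}$ and has three parts.

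1. There are $\ell$ mixing steps. The action *keep* preserves $\psi$. The action *shuffle $j$*, for $j\in\{1,\dots,4\}$, sets $\psi$ to a table entry $T_h(j)$. The policy $\mu$ keeps with probability $1/2$ and plays each shuffle with probability $1/8$.
2. The agent chooses a sign $z$, which is uniform under $\mu$. The next state drops the register and displays $z$ and $\tilde z=\psi(z)$.
3. If $\tilde z=z$, there is a single action. Otherwise the actions are *pay* and *skip*, and $\mu$ skips with probability $2^{-\ell}$.

At steps $2,\dots,\ell+1$ of a round, the register appears in the state only through a label $\sigma_h(\psi)$. Here $\sigma_h$ is a bijection onto $\{1,\dots,4\}$. The tables and bijections are the unknown part of the dynamics.

**Types.** Under $\theta$, draw $k\sim P$ and set $u=\gamma k$ and $\lambda=-\theta\Lambda k/K$. Draw the $\sigma_h$ independently and uniformly.

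Independently for each $h$, let $T_h$ be a uniformly random ordering of $\mathrm{id}$, $-\mathrm{id}$ and two constant maps. Each constant equals $+1$ with probability $2\mu_\lambda(+1)-1/2$, which lies in $[0,1]$ because $|\lambda|\le1/2$. Then $T_h(j)(z)$ has law $\mu_\lambda$ for all $j$ and $z$.

**Rewards and reference policy.** The reference policy shuffles with probability $\zeta=2^{-4\ell-2}/H$ at each mixing step, choosing $j$ uniformly. It picks the first sign uniformly and repeats the previous sign with probability $1-1/(2m)$. It pays with probability $\frac12e^{-2\gamma/\beta}$.

The reward $r_\theta$ is $\theta\gamma z$ for choosing $z$, and $\theta\gamma(\tilde z-z)$ for paying. The reward for skipping is defined by requiring $\sum_a\pi_{\rm ref}(a\mid s)e^{r_\theta(s,a)/\beta}=1$ at that state. All other rewards are zero.

The function $x\mapsto\log(1-e^{-x}/2)$ is 1-Lipschitz on $[0,\infty)$, so the skip reward has magnitude at most $2\gamma$. By (11), residuals are bounded by $\eta+6\gamma m\le\eta(1+\sqrt H)\le1$.

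Parts 1 and 3 of a round contribute nothing to the soft value. By backward induction, $Q_\theta$ does not depend on the labels or tables, so the same two-element class serves all instances. Furthermore, $\pi_\theta$ shuffles with probability $\zeta$ at each mixing step. Its signs have law proportional to $\pi_{\rm ref}(z_{1:m})e^{\theta\gamma\sum_iz_i/\beta}$.

**Coverage.** Fix a prompt and its dynamics. Each table contains $\mathrm{id}$, so under $\mu$ the register equals $\mathrm{id}$ with probability at least $1/4$ whenever it is present. This event is independent of the previous sign. Every state-action pair on a shuffle-free trajectory therefore has $\mu$-probability at least $1/16$.

Every other reachable pair has probability at most $H\zeta=2^{-4\ell-2}$ under $\pi_{\pm1}$. Under $\mu$, each round starts from one of at most two equally likely states. The pair thus has $\mu$-probability at least $\frac12\cdot8^{-\ell}\cdot\frac12\cdot2^{-\ell}=2^{-4\ell-2}$. Hence $d_h^{\pi_{\pm1}}\le16\,d_h^\mu$.

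**Indistinguishability.** Draw all of $\mu$'s randomness in advance, including one skip coin per round. Except with probability $2m2^{-\ell}\le1/(8N)$, every round contains a shuffle and no coin calls for a skip. Condition on any such draw.

Given $k$, the signs $\tilde z_i$ are independent with law $\mu_\lambda$, because each is read from the table of the last shuffle in its round. The labels are independent uniform variables, independent of everything else. The outcome is $\gamma(k+\theta\sum_i\tilde z_i)$. By Lemma 9, the two one-rollout laws are within distance
$$
6e^{-2L}+\frac1{8N}\le\frac1{4N}.
$$

**Conclusion.** Since $P$ is symmetric, the dynamics have the same law under $\Pi_{+1}$ and $\Pi_{-1}$. Fix the dynamics and a policy. The offset does not affect sub-optimality. By data processing onto $z_{1:m}$ and Lemma 8, the sub-optimalities under $r_{+1}$ and $r_{-1}$ sum to at least a constant times $\omega_\beta(\gamma m)$. Averaging over the dynamics gives condition (ii) of Lemma 7, which completes the proof. ∎
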